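# How Many Linear Checks Substitute for Money?

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial verification can replace payments, but how much must be verified to obtain nearly optimal welfare? We answer this for $n$ agents with values in $[0,1]$ for $m$ outcomes. The designer may check $k$ linear inequalities about each agent's type, chosen from the reports but independently of the mechanism's coins. A single check makes the exponential mechanism exactly truthful in expectation without money, at a total welfare loss of at most $\frac12\ln m$ for every $n$. When $m/k$ exceeds an absolute constant and $n\ge m/k$, the optimal loss is $\Theta(\log(m/k))$ for truthful in expectation mechanisms. In the same range, with $k\ge3$, it is $\Theta(\sqrt{n\log(m/k)})$ for deterministic and universally truthful mechanisms.

## Introduction

With payments, a designer can elicit the preferences of self-interested agents and select the outcome of highest welfare. In many public decisions payments are unavailable, and truthfulness then costs an amount of welfare proportional to the number of agents. Partial verification offers another instrument: some lies are detected, so incentives need only deter the rest.

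Ceppi, Kash and Frongillo (2019) asked for the minimal verification that lets a rule which is truthful with payments dispense with them. They found the misreports that are harmless for every rule in a class. For deterministic and universally truthful rules, finitely many halfspaces describe these misreports, which they took as evidence that verification may be practical. For truthful in expectation rules, almost no misreport is harmless.

A designer, however, needs only one good rule, and may choose it to be easy to verify. We therefore take the number of halfspaces as the measure of verification and optimize over all rules. Our setting is general social choice with $n$ agents, $m$ outcomes and values in $[0,1]$. No agent can be excluded from the outcome, and there is no null outcome. A *check* tests one linear inequality about one agent's true type. Checks may depend on the reports, but not on the mechanism's coins. The *loss* of a rule is its worst-case additive shortfall in total welfare.

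Our first result is that one check per agent gives loss at most $\frac12\ln m$, however many agents there are. The rule selects each outcome with probability proportional to the exponential of twice its reported welfare. The check is that the agent has not exaggerated her preference between two specific lotteries. Truthfulness is exact, and it degrades only linearly if the check is imprecise. One check also suffices for every implementable-with-payments rule of the sum of the types, once that sum is perturbed by noise whose size is independent of $n$.

Our main result is the trade-off between checks and welfare. The table gives the optimal loss. Here $C$ is an absolute constant, $n\ge2$, and the middle row assumes $n\ge m/k$.

| Checks per agent | Deterministic or universally truthful | Truthful in expectation |
|---|---|---|
| $k=0$ | $\Theta(n)$ | $\Theta(n)$ |
| $1\le k\le m/C$ | $\Theta\big(\sqrt{n\log(m/k)}\big)$ (upper bound for $k\ge3$) | $\Theta(\log(m/k))$ |
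| $k\ge m-1$ | $0$ | $0$ |

In large populations, then, one check is as good as $m^{0.99}$ checks up to a constant factor. A deterministic mechanism needs all $m-1$ checks to keep its loss bounded as $n$ grows. So the class that needs the most verification when all of its rules must be protected needs the least when the designer picks the rule.

The lower bounds assume neither continuity, anonymity nor implementability with payments. All mechanisms behind the table are explicit except the general deterministic one, which uses the axiom of choice. We also give an explicit deterministic mechanism with $\lceil\log_2m\rceil$ checks. We close by examining checks that depend on the coins, and with applications to facility location and public projects.

## Related Work

Partial verification goes back to Green and Laffont (1986). Caragiannis et al. (2012) and Fotakis and Zampetakis (2015) showed that ruling out only large lies does not help truthful implementation in convex domains. Positive results without money have mostly used one-sided verification in specific domains, such as combinatorial auctions (Fotakis, Krysta and Ventre 2014) and facility location on a line (Ferraioli, Serafino and Ventre 2016).

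The closest result for general social choice is due to Fotakis, Tzamos and Zampetakis (2015). They make the exponential mechanism truthful with loss $\varepsilon n$ by verifying $\ln m/\varepsilon$ agents in expectation. Each of their verifications decides whether an entire $m$-dimensional report is true, and for loss $O(\log m)$ their bound allows order $n$ of them. We check every agent, but in a single direction. Their penalty is milder than ours, since a detected liar is merely ignored.

Glazer and Rubinstein (2004) and Carroll and Egorov (2019) study the verification of one coordinate of a single sender's information. Meir, Wagner and Ben-Porat (2026) minimize audits of self-reported competence, and Nakamura (2026) studies the information needed to escape implementation impossibilities. We know of no earlier trade-off between welfare and the number of linear checks.

McSherry and Talwar (2007) introduced the exponential mechanism and showed it to be approximately truthful. Huang and Kannan (2012) made it exactly truthful with payments. Nissim, Smorodinsky and Tennenholtz (2012) did so by mixing it with a mechanism that restricts the agents' reactions.

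Our proofs borrow several tools: the convex description of implementability (Rochet 1987), the noise of Hardt and Talwar (2010), product weights (Cesa-Bianchi, Mansour and Stoltz 2007), balancing games (Spencer 1977), the vertex argument of Beck and Fiala (1981), and the fourth moment method (Berger 1997). The transfinite construction is in the classical style of Mazurkiewicz and Sierpiński.

## Preliminaries

Let $S$ be a set of $m\ge2$ outcomes and $\Delta$ the set of lotteries over $S$. We write $e_x$ for the unit vector of outcome $x$, and $z^+=\max\{z,0\}$. Agent $i$ has a type $\theta_i\in[0,1]^m$ and values a lottery $a$ at $\theta_i\cdot a$. A profile $\theta=(\theta_1,\dots,\theta_n)$ has welfare vector $W=\sum_i\theta_i$. An allocation rule $f$ maps profiles to $\Delta$. Hats mark reports and quantities computed from them.

**Loss.** The loss of $f$ is $\sup_\theta\big(\max_xW_x-W\cdot f(\theta)\big)$.

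**Check.** A check is a vector $c\in\mathbb R^m$. An agent of type $\theta_i$ who reports $\hat\theta_i$ *passes* it if $c\cdot\theta_i\ge c\cdot\hat\theta_i$.

**Truthful with $k$ Checks.** A mechanism with $k$ checks consists of a rule $f$ and, for each reported profile $\hat\theta$ and agent $i$, a list of at most $k$ checks. It is truthful (in expectation) if every type $\theta_i$ that passes this list satisfies
$$\theta_i\cdot f(\theta_i,\hat\theta_{-i})\ \ge\ \theta_i\cdot f(\hat\theta).$$

For fixed $\hat\theta_{-i}$, this is the definition of Ceppi, Kash and Frongillo, with the verified pairs being those that fail a check. As in their model, a lie that would be detected is unavailable to the agent.

Testing arbitrary halfspaces that contain the report adds no power, since each can be shrunk until the report lies on its boundary. Neither does adaptivity, since only the tests made while all answers agree with the report matter.

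**Deterministic Mechanism.** A mechanism is deterministic if $f$ always returns a single outcome.

**Universally Truthful Mechanism.** A mechanism is universally truthful if $f$ is a report-independent mixture of deterministic rules, each truthful with the mechanism's checks. The checks are common to all rules in the mixture.

## Basics of Linear Verification

We begin with the two ends of the table.

**Observation 1.** *With $m-1$ checks, a deterministic truthful mechanism has loss $0$. With no checks, every truthful mechanism has loss at least $\lfloor n/2\rfloor/2$.*

*Proof.* Choose the first outcome $x$ of maximum reported welfare, and use the checks $e_x-e_y$ for $y\ne x$. These are the normals of the critical allocation hyperplanes of Ceppi, Kash and Frongillo. A type that passes them also obtains $x$ by reporting truthfully.

For the second claim, give $\lfloor n/2\rfloor$ agents type $\varepsilon e_x$, as many type $\varepsilon e_y$, and any remaining agent type $0$. One of the two outcomes, say $x$, has probability at most $1/2$. Change the types $\varepsilon e_x$ to $e_x$ one at a time. Truthfulness for type $\varepsilon e_x$ prevents the probability of $x$ from rising. The final profile has loss at least $(1-\varepsilon)\lfloor n/2\rfloor/2$. Let $\varepsilon\to0$. ∎

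Our lower bounds change types in directions that the checks cannot see.

**Observation 2.** *If $u$ is orthogonal to all of agent $i$'s checks at $\hat\theta$, then $\hat\theta_i+u$ passes them. Moreover, if a subspace is defined by $r$ equations, then any compact box containing $0$ contains a point of the subspace with all but at most $r$ coordinates at endpoints of their intervals.*

*Proof.* The first claim is immediate. For the second, take a vertex of the intersection. If more than $r$ of its coordinates were interior, some nonzero vector of the subspace would be supported on them. The vertex could then be moved both ways along that vector. ∎

In the other direction, there is a simple condition under which money can be exchanged for a single check.

**Lemma 1.** *Let $(f,p)$ be a single-agent mechanism that is truthful with payments. If $p$ is convex and differentiable on the type space, then $f$ is truthful without payments with the one check $\nabla p(\hat\theta)$.*

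*Proof.* Truthfulness with payments and convexity give
$$\theta\cdot f(\hat\theta)-\theta\cdot f(\theta)\le p(\hat\theta)-p(\theta)\le\nabla p(\hat\theta)\cdot(\hat\theta-\theta).$$
The right side is at most $0$ when $\theta$ passes. ∎

## One Check per Agent

### Why randomization helps (informally)

The payments of a deterministic rule form a step function, so Lemma 1 is of no use for them. The next example shows the difficulty.

**Example 1.** There are three outcomes, and the other agents contribute welfare $(0,0.4,0.4)$. Under welfare maximization, the report $(1,0.5,0.5)$ obtains the first outcome. The types $(1,0.8,0.2)$ and $(1,0.2,0.8)$ both gain from this report, since the truth gives them only $0.8$. The report is their midpoint, so no single check stops both.

Now choose each outcome $x$ with probability proportional to $e^{2W_x}$. Both types get about $0.69$ from the lie and about $0.78$ from the truth. This rule rewards an agent for revealing how she ranks the last two outcomes. It turns out to reward revelation in every direction but one, and the check covers that direction.

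### Formal treatment

The function $se^{2s}$ has second derivative $4(1+s)e^{2s}$, so it is convex on $[-1,\infty)$. Taking its tangent at $r$ and dividing by $e^{2r}$ gives
$$te^{2(t-r)}\ \ge\ r+(1+2r)(t-r)\qquad\text{for all }r,t\ge-1.\tag{1}$$

The *exponential rule* is $f_x(\theta)=e^{2W_x}/\sum_ye^{2W_y}$.

**Theorem 1.** *The exponential rule has loss at most $\frac12\ln m$ and is truthful with one check. If $a=f(\hat\theta)$, the check for agent $i$ is*
$$c_x=a_x\big(\hat\theta_i(x)-\hat\theta_i\cdot a\big).$$
*More generally, a type $\theta_i$ gains at most $2\big(c\cdot(\hat\theta_i-\theta_i)\big)^+$ by reporting $\hat\theta_i$.*

*Proof.* Let $H\le\ln m$ be the entropy of $f(\theta)$. Then
$$2W\cdot f(\theta)=\ln\sum_ye^{2W_y}-H\ \ge\ 2\max_yW_y-\ln m,$$
which bounds the loss.

For truthfulness, let $\mathbb E$ denote expectation over $x\sim a$, and put
$$r=\hat\theta_i(x)-\hat\theta_i\cdot a,\qquad t=\theta_i(x)-\theta_i\cdot a.$$
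Both variables have mean zero and lie in $[-1,1]$. The lottery $a'=f(\theta_i,\hat\theta_{-i})$ is $a$ reweighted in proportion to $e^{2(t-r)}$. Hence
$$\theta_i\cdot a'-\theta_i\cdot a=\frac{\mathbb E[te^{2(t-r)}]}{\mathbb E[e^{2(t-r)}]}.$$
By (1), the numerator is at least $2\mathbb E[r(t-r)]=2c\cdot(\theta_i-\hat\theta_i)$. By Jensen's inequality, the denominator is at least $1$. The bound on the gain follows. ∎

The check depends only on the agent's own report and the chosen lottery. The vector $a+c$ is itself a lottery, namely $a$ tilted toward the outcomes that she claims to like. The check says that she has not overstated her gain in moving from $a$ to $a+c$. Equivalently,
$$\operatorname{Cov}_a(\theta_i,\hat\theta_i)\ge\operatorname{Var}_a(\hat\theta_i).$$
If this can be tested only to within $\varepsilon$, no undetected lie gains more than $2\varepsilon$.

### Other implementable rules

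The phenomenon extends beyond welfare maximization. The next theorem applies, for example, to affine maximizers and to welfare maximization over any closed set of permitted lotteries.

**Theorem 2.** *There is a random vector $\xi\in\mathbb R^m$ with $\mathbb E\|\xi\|_\infty\le2m$ for which the following holds. Let $g:\mathbb R^m\to\Delta$ be any single-agent rule that is implementable with payments on $\mathbb R^m$. For every $n$ and all weights $\alpha_i\in[0,1]$, the rule*
$$f(\theta)=\mathbb E\,g\Big(\sum_i\alpha_i\theta_i+\xi\Big)$$
*is truthful with one check.*

*Proof.* Let $\xi=\xi_1+\xi_2$, where $\xi_1$ is standard Gaussian and $\xi_2$ is independent with density $\rho(z)\propto e^{-\|z\|_\infty}$. We have $\mathbb E\|\xi_1\|_\infty\le\sqrt m$. The norm $\|\xi_2\|_\infty$ has density proportional to $r^{m-1}e^{-r}$, and so has mean $m$.

Let $p_g$ implement $g$, and put $G(z)=\sup_{z'}\big(z\cdot g(z')-p_g(z')\big)$. Then $G$ is convex and Lipschitz, and $g=\nabla G$ almost everywhere. The function $G_1(z)=\mathbb EG(z+\xi_1)$ is smooth and convex, with bounded derivatives of each positive order. The same holds for $F(z)=\mathbb EG_1(z+\xi_2)$, and $\nabla F(z)=\mathbb Eg(z+\xi)$.

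Fix a vector $u$ and write
$$h(z)=u^\top\nabla^2F(z)u=\int u^\top\nabla^2G_1(y)u\;\rho(y-z)\,dy.$$
The integrand is nonnegative. If $\|v\|_\infty\le1$ and $s\ge0$, then $\rho(y-z-sv)\ge e^{-s}\rho(y-z)$. Thus $h(z+sv)\ge e^{-s}h(z)$, and differentiating at $s=0$ gives $h+v\cdot\nabla h\ge0$.

An agent with $\alpha_i=0$ has no influence. For any other agent, fix $b=\sum_{j\ne i}\alpha_j\hat\theta_j$ and let $\Gamma(\theta_i)=F(b+\alpha_i\theta_i)/\alpha_i$. She faces the rule $\nabla\Gamma$. Since $\Gamma$ is convex, the payment $p=\theta_i\cdot\nabla\Gamma-\Gamma$ implements it. With $z=b+\alpha_i\theta_i$,
$$u^\top\nabla^2p(\theta_i)u=\alpha_i\big(h(z)+\alpha_i\theta_i\cdot\nabla h(z)\big)\ge0$$
on $[0,1]^m$. So $p$ is convex there, and Lemma 1 applies. ∎

## Verification and Randomization

We now determine what $k$ checks can achieve in each class of mechanisms.

### Deterministic mechanisms

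A function that is affine in each agent's type separately can be bounded on one side by one check. Products over the agents have this property, and their logarithms approximate welfare because
$$z-z^2\le\ln(1+z)\le z\qquad\text{for }|z|\le\tfrac12.\tag{2}$$

**Theorem 3.**

*(a) There is an explicit deterministic truthful mechanism with $\lceil\log_2m\rceil$ checks and loss at most $2\sqrt{n\ln(2m)}$.*

*(b) For $3\le k\le m$, there exists a deterministic truthful mechanism with $k$ checks and loss at most $2\sqrt{n\ln(18m/k)}$.*

*Proof.* (a) Let $\lambda=\sqrt{\ln(2m)/n}$. If $\lambda>1/2$, the claimed bound exceeds $n$ and a constant rule suffices. Otherwise give outcome $y$ the weight $\pi_y=\prod_i(1+\lambda\theta_i(y))$. Place the outcomes at the leaves of a binary tree of depth $\lceil\log_2m\rceil$. From the root, repeatedly move to the child of larger total weight, breaking ties to the left.

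The margin of each comparison on this path is affine in $\theta_i$. One check therefore ensures that the margin at the true type is at least the margin at the report. A type that passes all these checks follows the same path, so the mechanism is truthful.

The winner $x$ satisfies $\pi_x\ge\pi_y/(2m)$ for every $y$. By (2),
$$W_y-W_x\le\lambda n+\ln(2m)/\lambda=2\sqrt{n\ln(2m)}.$$

(b) Let $K=k-2$, $B=6m/K\le18m/k$ and $\lambda=\sqrt{(\ln B)/n}$. Again we may assume $\lambda\le1/2$. Define
$$\pi_{xy}(\theta)=\prod_i\big(1+\lambda(\theta_i(y)-\theta_i(x))\big).$$
Call $x$ *admissible* at $\theta$ if $\sum_y\pi_{xy}\le2m$ and $\pi_{xy}\le B$ for all $y$. By (2), an admissible outcome is within $\lambda n+(\ln B)/\lambda=2\sqrt{n\ln B}$ of the optimal welfare.

A *fiber* is the set of profiles obtained by fixing $\theta_{-i}$ and varying $\theta_i$. We identify its points with types of agent $i$. Each fiber has two properties.

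1. *Some outcome is admissible throughout the fiber.* If $x$ maximizes the welfare of the other agents, then $\pi_{xy}\le e^\lambda<2\le B$ for all $y$. Fix one such outcome as the fiber's *default*.
2. *If $x$ is admissible at a point of the fiber, there are at most $K$ checks at that point such that $x$ is admissible at every type passing them.* Check that $\sum_y\pi_{xy}$ does not increase. Also check that $\pi_{xy}$ does not increase, for each $y$ with $\pi_{xy}>B/3$. There are fewer than $6m/B=K$ such $y$. The other products stay at most $B$, because one agent changes a product by a factor of at most $(1+\lambda)/(1-\lambda)\le3$.

Well-order the fibers so that each has fewer than continuum many predecessors. We process them in this order, assigning admissible outcomes and never changing an assignment.

Two distinct fibers share at most one profile. So when a fiber is reached, the set $D$ of its points that already have an outcome has cardinality less than the continuum. Choose $\ell=(1,z,\dots,z^{m-1})$ such that $\theta_i\mapsto\ell\cdot\theta_i$ is injective on $D$. This is possible because each pair of points of $D$ excludes only finitely many real $z$.

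For $d\in D$, let $Q_d$ be the set of types that pass the checks of property 2 for $d$ and its outcome. Give the outcome of $d$ to every $\theta_i\in Q_d$ with $\ell\cdot\theta_i=\ell\cdot d$. Give the default to all remaining types. By injectivity, this is well defined and agrees with the earlier assignments.

At a report $\hat\theta_i$ in this fiber, use the checks $\ell$ and $-\ell$. If $\ell\cdot\hat\theta_i=\ell\cdot d$ for some $d\in D$, add further checks as follows.

- If $\hat\theta_i\in Q_d$, add the vectors that define $Q_d$. Every passing type then lies in $Q_d$.
- Otherwise one of those vectors $c$ has $c\cdot\hat\theta_i<c\cdot d$. Add $-c$. No passing type then lies in $Q_d$.

We have used at most $K+2=k$ checks, and every passing type receives the same outcome as the report. ∎

The rule in (b) need not be measurable. Its purpose is to show that the lower bound below is best possible.

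### A useful lemma

Consider the following game on $\mathbb R^{m-1}$, with $k\ge1$. In each of $T$ rounds, a designer names $k$ vectors. An adversary then plays a vector $u$ orthogonal to them, with $\|u\|_\infty\le1$. The adversary *achieves* $A$ if some coordinate of the sum of its moves ends at $A$ or more.

**Lemma 2.**

*(a) If $J=\lfloor\log_{400}(m/k)\rfloor$ satisfies $1\le J\le T$, the adversary can achieve $\frac1{20}\sqrt{TJ/2}$.*

*(b) If $k\le m-2$ and $T\ge25m^2$, the adversary can achieve $\sqrt T/(5m)$.*

*Proof.* (a) Let $\tau=\lfloor T/J\rfloor$, and let $L$ be a set of at least $6k$ coordinates. We show that in $\tau$ rounds the adversary can raise a $1/400$ fraction of $L$ by at least $\sqrt\tau/20$.

Let $s\in\mathbb R^L$ be the sum of the moves made so far in these rounds. By Observation 2, some $u\in[-1,1]^L$ is orthogonal to the designer's vectors, to $s$ and to the all-ones vector, and has at least $|L|-k-2\ge|L|/2$ coordinates equal to $\pm1$. Choose its sign so that $\sum_y(s_y^3u_y+s_yu_y^3)\le0$, and play it.

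Each round keeps $\sum_ys_y=0$. It increases $\sum_ys_y^2$ by between $|L|/2$ and $|L|$, and it increases $\sum_ys_y^4$ by at most $6\sum_ys_y^2+|L|$. After $\tau$ rounds, a uniformly random coordinate $X$ of $s$ therefore satisfies
$$\mathbb EX=0,\qquad\tau/2\le\mathbb EX^2\le\tau,\qquad\mathbb EX^4\le3\tau^2.$$
Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt\tau/5$. With Cauchy–Schwarz,
$$\frac{\sqrt\tau}{10}\le\mathbb EX^+\le\frac{\sqrt\tau}{20}+\sqrt{\tau\Pr[X\ge\sqrt\tau/20]}.$$
So the probability is at least $1/400$.

Start with all coordinates and run $J$ such phases, each on the coordinates raised by the previous phase. Play $0$ in any remaining rounds. Every phase begins with at least $(m-1)/400^{J-1}\ge6k$ coordinates. A surviving coordinate gains at least $J\sqrt\tau/20\ge\frac1{20}\sqrt{TJ/2}$.

(b) Put $A=\sqrt T/(5m)\ge1$, $\lambda=1/(10mA)$ and $\phi(z)=z+\lambda z^2$. Let $s$ be the sum of all moves so far, and let $\Phi=\sum_y\phi(s_y)$. Since $k<m-1$, there is always a legal move with $\|u\|_\infty=1$. Choose its sign so that $\sum_y\phi'(s_y)u_y\ge0$. Then $\Phi$, which starts at $0$, grows by at least $\lambda$ per round. If a coordinate reaches $A$, play $0$ thereafter.

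Suppose that no coordinate ever reaches $A$. Note that $\phi\le2A$ on $[-5mA,A]$. If some coordinate falls to $-4mA$ or below, consider the first time this happens. All coordinates then lie in $[-5mA,A]$, and the fallen one has $\phi(s_y)\le s_y/2\le-2mA$. This gives $\Phi<0$, which is impossible.

Hence all coordinates stay in $[-4mA,A]$, and $\Phi\le2mA$ at the end. But $\Phi\ge T\lambda=2.5\,mA$, a contradiction. ∎

### Universally truthful mechanisms

Suppose a deterministic rule gives an agent her unique favorite outcome. It must keep doing so after any change of her type that preserves this favorite and that the checks cannot see. Lemma 2 accumulates such changes until the outcome is far from optimal.

**Theorem 4.** *Every universally truthful mechanism with $k\ge1$ checks, and in particular every deterministic truthful one, has loss*

*(a) $\Omega\big(\sqrt{n\ln(m/k)}\big)$ if $m\ge400k$ and $n\ge\ln(m/k)$;*

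*(b) $\Omega(\sqrt n/m)$ if $k\le m-2$ and $n\ge50m^2$.*

*The implied constants are absolute.*

*Proof.* Let $T=\lfloor n/2\rfloor$. The corresponding part of Lemma 2 applies. Let $A$ be the amount it achieves, so that $A\le T$. We show that the loss is at least $A/16$.

Fix an outcome $x$. Take $T$ *supporters*, with value $1$ for $x$ and $1/2$ for every other outcome. Take $T$ further agents, with value $0$ for $x$ and $1/2-A/(8T)$ for every other outcome. Any remaining agent has type $0$. Then $x$ has welfare $T$, and every other outcome has welfare $T-A/8$. Let $q$ be the probability of $x$ at this profile. The loss is at least $(1-q)A/8$.

Visit the supporters one at a time. Treat the current supporter's checks at the current profile, restricted to $S\setminus\{x\}$, as the designer's vectors. If the adversary answers $u$, add $u/4$ to her values on $S\setminus\{x\}$.

Her new type passes the checks of her old report, and $x$ remains her unique favorite. So each deterministic rule in the mixture that chose $x$ before the change also chooses $x$ after it. At the end, $x$ has probability at least $q$ and welfare $T$, while some outcome has welfare at least $T+A/8$. The loss is therefore also at least $qA/8$. ∎

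### Truthful in expectation mechanisms

To improve on Theorem 1 with more checks, we move probability to the leading outcome when it has few close competitors. The values of those competitors can then be verified exactly.

**Theorem 5.** *For $1\le k\le m$ and every $n$, there is an explicit truthful in expectation mechanism with $k$ checks and loss at most $\frac12\ln(m/k)+5$.*

*Proof.* For $k<3000$, Theorem 1 suffices. Otherwise let $K=k/3000\ge1$. At a given profile, let $x^*$ be the first outcome of maximum welfare, and set
$$w_y=\frac{e^{2(W_y-W_{x^*})}}K,\qquad Z=\sum_yw_y,\qquad f=\frac{w+(1-Z)^+e_{x^*}}{\max\{1,Z\}}.$$
For $s>0$, the probability of losing more than $s$ is at most $\min\{1,(m/K)e^{-2s}\}$. Integrating over $s$ bounds the loss by $\frac12\ln(m/K)+\frac12\le\frac12\ln(m/k)+5$.

Fix the reports $\hat\theta$ and an agent $i$, and write $u=\theta_i-\hat\theta_i$. Quantities without hats refer to the profile $(\theta_i,\hat\theta_{-i})$. The gap between any outcome and the optimum changes by at most $2$, so $Z\ge e^{-4}\hat Z$. If $\hat Z\ge e^4$, then $f$ agrees with the exponential rule at both profiles, and the check of Theorem 1 suffices.

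Suppose instead that $\hat Z<e^4$. Let $L$ be the set of outcomes whose reported welfare is within $2$ of the maximum. Each has $\hat w_y\ge e^{-4}/K$, so $|L|<e^8K$. We verify that
$$u_y=0\ \ (y\in L),\qquad\sum_y\hat w_yu_y=0,\qquad\sum_y\hat w_y\hat\theta_i(y)u_y\ge0.\tag{3}$$
The first condition takes $|L|+1$ checks, namely $e_y$ for $y\in L$ and $-\sum_{y\in L}e_y$. The total is $|L|+4\le e^8K+4\le k$.

Let $\theta_i$ satisfy (3). No outcome outside $L$ can catch up with the leader, so $x^*$ and its welfare are unchanged. Therefore $w_y=\hat w_ye^{2u_y}\ge\hat w_y(1+2u_y)$, which gives $Z\ge\hat Z$. Also $u\cdot f(\hat\theta)=0$. Define
$$v=\theta_i\cdot f(\hat\theta)=\hat\theta_i\cdot f(\hat\theta),\qquad v^*=\theta_i(x^*)=\hat\theta_i(x^*),\qquad U=\theta_i\cdot f(\theta_i,\hat\theta_{-i}).$$
We must show that $U\ge v$.

For $\beta\in[0,1]$, put $N(\beta)=\sum_yw_y(\theta_i(y)-\beta)$ and $\hat N(\beta)=\sum_y\hat w_y(\hat\theta_i(y)-\beta)$. By (1) and (3),
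$$N(\beta)\ge\hat N(\beta)+\sum_y\hat w_y\big(1+2\hat\theta_i(y)-2\beta\big)u_y\ge\hat N(\beta).$$
The definition of $f$ gives
$$\max\{1,Z\}(U-\beta)=N(\beta)+(1-Z)^+(v^*-\beta),$$
$$\max\{1,\hat Z\}(v-\beta)=\hat N(\beta)+(1-\hat Z)^+(v^*-\beta).$$

**Case 1:** $v^*\le v$. Take $\beta=v$. Since $(1-Z)^+\le(1-\hat Z)^+$, the first right side is at least the second, which is $0$. Thus $U\ge v$.

**Case 2:** $v^*>v$. Take $\beta=v^*$. Then $\hat N(v^*)<0$, and
$$U-v^*\ge\frac{\hat N(v^*)}{\max\{1,Z\}}\ge\frac{\hat N(v^*)}{\max\{1,\hat Z\}}=v-v^*.$$
Again $U\ge v$. ∎

For $n\ge m/k$, this mechanism is optimal up to a factor of $2+o(1)$ as $m/k$ grows. The reason is that, under changes the checks cannot see, an agent who dislikes a set of outcomes can raise its probability only by a bounded factor.

**Theorem 6.** *Let $k\ge1$ and $q=\min\{n,m/k\}$. Every truthful in expectation mechanism with $k$ checks has loss at least $(\frac14-o(1))\ln q$, where the $o(1)$ term depends only on $q$ and vanishes as $q\to\infty$.*

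*Proof.* Fix $\delta\in(0,1/4)$. Let $\gamma=1-2\delta$ and $G=\lfloor\sqrt q\rfloor$, and let $T$ be the largest integer with $\gamma^T\ge2/(\delta G)$. Then
$$T=(1+o(1))\frac{\ln q}{2\ln(1/\gamma)}.$$
For large $q$ we have $T\ge1$ and $GT\le q\le n$.

Since $kG^2\le m$, we can partition $S$ into $G$ groups of at least $kG$ outcomes each. For each group, take $T$ agents with value $1/2$ on that group and $1$ elsewhere. Any remaining agents have type $0$. All outcomes have the same welfare $W_0$, and some group $Y$ receives probability at most $1/G$.

We visit the $T$ agents of $Y$ one at a time, maintaining a set $L\subseteq Y$ that is initially $Y$. Let $\hat\theta_i$ be the current agent's type and $a$ the current lottery. By Observation 2, there is a vector $u\in[-1/2,\delta]^L$, extended by zero, that is orthogonal to her checks, to $a$ and to the all-ones vector, and that has all but $k+2$ of its coordinates in $L$ equal to $-1/2$ or $\delta$.

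The coordinates of $u$ sum to zero, so at most $2\delta|L|$ of them equal $-1/2$. Hence $L'=\{y\in L:u_y=\delta\}$ satisfies
$$|L'|\ge\gamma|L|-(k+2).$$
Replace $L$ by $L'$ and her type by $\theta_i=\hat\theta_i+u$. Let $a'$ be the new lottery. The type $\theta_i$ passes the checks of the old report, so
$$1-\big(\tfrac12-\delta\big)a'(Y)\ \ge\ \theta_i\cdot a'\ \ge\ \theta_i\cdot a\ =\ \hat\theta_i\cdot a\ =\ 1-\tfrac12a(Y).$$
Thus $a'(Y)\le a(Y)/\gamma$.

After $T$ steps, $Y$ has probability at most $\gamma^{-T}/G\le\delta/2$. Meanwhile
$$|L|\ge\gamma^TkG-\frac{k+2}{2\delta}\ge\frac{2k}\delta-\frac{3k}{2\delta}>0.$$
An outcome in $L$ has welfare $W_0+\delta T$, and every outcome outside $Y$ still has welfare $W_0$. The loss is therefore at least $(1-\delta/2)\delta T$. Since $\delta/(2\ln(1/\gamma))\to1/4$ as $\delta\to0$, the theorem follows. ∎

Observation 1 and Theorems 3–6 together establish the table in the Introduction.

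## Coin-Dependent Verification

Our lower bounds require that the verified pairs do not depend on the mechanism's coins. Some such requirement is familiar: a secret random check catches every lie with positive probability, which is enough when penalties are unbounded (compare Caragiannis et al. 2012). Perhaps surprisingly, the requirement is needed even when the agents see the coins in advance.

We use Falconer's theorem on Nikodym sets (Falconer 1986; see also Mattila 2015, Chapter 11). For $m\ge2$, there is a set $E\subset\mathbb R^m$ of Lebesgue measure zero such that every point $p\in\mathbb R^m$ lies on a hyperplane $H_p$ with $H_p\setminus\{p\}\subseteq E$.

**Theorem 7.** *For every deterministic rule $f$, there are deterministic rules $f_z$, $z\in\mathbb R^m$, each truthful with two checks of its own, with the following property. If $z$ is standard Gaussian, then at each profile $f_z$ agrees with $f$ with probability one.*

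*Proof.* Call a type $\theta_i$ *flagged* if $\theta_i-z\in E$. If no report is flagged, $f_z$ follows $f$. Otherwise it selects a favorite outcome of the first agent whose report is flagged. A fixed profile contains a flagged type with probability zero.

At a report $\hat\theta_i$, check both unit normals of $H_{\hat\theta_i-z}$. Any type $\theta_i\ne\hat\theta_i$ that passes is flagged. If an earlier agent's report is flagged, agent $i$'s report is irrelevant. Otherwise the truth gives her a favorite outcome. ∎

This construction relies on infinitely precise checks, whereas Theorem 1 tolerates error.

## Application Examples

Restricting the type space only removes incentive constraints. So Theorem 1 applies to every domain with finitely many outcomes and values in $[0,1]$.

### Facility location

Suppose that $K$ facilities are to be opened among $M$ sites in a metric space of diameter at most $1$. An agent's value is one minus her distance to the nearest open facility. Since $m\le M^K$, we obtain the following.

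**Corollary 1.** *In this setting, there is a truthful in expectation mechanism with one check per agent whose expected total distance exceeds the optimum by at most $\frac12K\ln M$.*

The check is that, under the chosen lottery, the covariance of the agent's true and reported distances is at least the variance of her reported distance. Ferraioli, Serafino and Ventre (2016) obtain the exact optimum on a line, using two kinds of verification and forcing each agent to use her assigned facility. Corollary 1 accepts an additive loss, but it holds in every bounded metric space and lets agents choose their facility.

### Combinatorial public projects

Suppose that a community chooses a feasible set of $K$ projects out of $M$. Agents have arbitrary values in $[0,1]$ for sets, so a type may have $\binom MK$ independent coordinates.

**Corollary 2.** *In this setting, there is a truthful in expectation mechanism with one check per agent that obtains a $1-\varepsilon$ fraction of the optimal welfare whenever the optimum is at least $K\ln M/(2\varepsilon)$.*

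Both mechanisms run in time polynomial in $n$ and the number of outcomes, which may be exponential in $K$.

## Conclusion

For social choice with bounded values, one linear check per agent replaces money at a total cost in welfare that is independent of the population. For checks that do not depend on the coins, and for $n\ge m/k\ge C$, we have determined the optimal cost up to constant factors: for all $k\ge1$ under truthfulness in expectation, and for all $k\ge3$ under deterministic or universal truthfulness.

Several questions remain. The leading constant for truthful in expectation mechanisms lies between $1/4$ and $1/2$, and our bounds for them do not match when $n$ is much smaller than every power of $m/k$. We do not know the optimal deterministic loss with one or two checks, or whether Theorem 3(b) has an explicit counterpart. Finally, with private goods $\ln m$ can exceed the optimal welfare, so that setting calls for a different kind of guarantee.
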